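# Maximum Volume Clustering with the Exact Volume

Claude

*Autonomous unpublished manuscript*

## Abstract

Vapnik's *large volume principle* ranks the labelings of $n$ samples by the volumes of their orthants in an ellipsoid $\{h \mid h^\top Qh\le1\}$. Existing algorithms replace this volume by a Rayleigh quotient. In this paper, we analyze and optimize the volume itself. When $Q$ is a regularized graph Laplacian, we prove that the log-volume lost by splitting the data is, within a factor $O(\log n)$, the cut function of an explicit hypergraph of random walks. This holds for every weighted graph and every partition, and it yields a bicriteria $O(\log^{3/2}n)$-approximation for balanced *maximum volume clustering*. Without balance constraints, clustering and transduction on graphs admit fully polynomial randomized approximation schemes. For general $Q$, we give an algorithm and an NP-hardness result that match up to constant factors. In particular, the approximation threshold of the negative log-volume is $n^{2/3}$.

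## 1 Introduction

A clustering criterion can be obtained from a principle of classification by asking which labeling the principle trusts most. The large margin principle leads in this way to *maximum margin clustering* (MMC) (Xu et al., 2004). The *large volume principle* (LVP) (Vapnik, 1982; El-Yaniv et al., 2008) trusts the labeling generated by the largest set of hypotheses, and it leads to the *maximum volume clustering* (MVC) of Niu et al. (2011).

However, MVC does not optimize the volume. Comparing $2^n$ high-dimensional volumes was considered too hard, so MVC and the other LVP methods use a spectral surrogate. To our knowledge, none of them has a guarantee on the volume of its output. Two questions have thus remained open. Can a labeling of nearly maximum volume be found efficiently? And what does the volume measure? Niu et al. (2011) conjectured that, for large $n$, it captures structure in the data that the margin misses.

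In this paper, we answer both questions for the exact volume. Our main result concerns graph Laplacians, the usual choice in practice. We construct a weighted family of random walks, independent of the labeling. For any partition, the total weight of the walks that visit both clusters determines its loss of log-volume within a factor $O(\log n)$ (Theorem 2). Balanced MVC therefore reduces to hypergraph partitioning (Theorem 3). Without balance constraints, the maximum volume can be attained to any relative accuracy (Theorem 4).

We also show that the volume behaves like a margin in which each sample has its own required distance from the boundary (Theorem 1). The difference can be extreme. Even on a tree, the maximum margin partition may occupy a fraction $e^{-\Omega(n)}$ of the hypothesis space while the maximum volume partition occupies $e^{-O(\log^2n)}$.

For arbitrary ellipsoids, we determine what polynomial time can achieve. If some balanced labeling has relative volume $\exp(-k\log(e+n/k))$ with $k\le n$, then a roughly balanced one of relative volume $\exp(-O(n^{2/3}k^{1/3}))$ can be found (Theorem 5). Improving this exponent by more than a constant factor is NP-hard (Theorem 6).

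Section 2 defines the exact volume and lists the known results we use. Section 3 presents the theorems and algorithms. Related works are discussed in Section 4, the tree example is given in Section 5, and Section 6 concludes. The longer proofs are in the appendix.

## 2 The Exact Volume

Let $Q$ be an $n\times n$ positive definite matrix describing the samples, and let $\mathcal H_Q=\{h\mid h^\top Qh\le1\}$. The equivalence class of a labeling $y\in\{-1,+1\}^n$ is the part of $\mathcal H_Q$ in the orthant $O_y=\{h\mid y_ih_i>0\ \forall i\}$. Its *power* is

$$\mathcal P(y)=\frac{\operatorname{vol}(\mathcal H_Q\cap O_y)}{\operatorname{vol}(\mathcal H_Q)}=\gamma(O_y),\qquad \gamma=\mathcal N(0,Q^{-1}).$$

The second equality holds because $O_y$ is a cone and $Q^{1/2}h$ is rotation invariant under both laws. We write $\Phi(y)=-\log\mathcal P(y)$. Since $\mathcal P(y)=\mathcal P(-y)$, we have $\Phi\ge\log2$.

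**Definition 1.** A *graph matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries.

Any graph Laplacian, normalized or not, plus a positive diagonal matrix is a graph matrix. Below, $\le$ is the entrywise order and $\preceq$ the semi-definite order. The standard normal distribution function is $F$, and $C,c$ denote positive absolute constants. We use the following known results.

**(F1)** (Berman & Plemmons, 1994). If $Q\le Q'$ are graph matrices, then $0\le Q'^{-1}\le Q^{-1}$. If moreover $Q\mathbf 1\ge0$, each column of $Q^{-1}$ is largest on the diagonal.

**(F2)** (Karlin & Rinott, 1980). If nonnegative functions on $\mathbb R^n$ satisfy $f_1(x)f_2(z)\le f_3(x\vee z)f_4(x\wedge z)$, then $\int f_1\int f_2\le\int f_3\int f_4$. The hypothesis holds when all four equal a Gaussian density whose inverse covariance is a graph matrix. Under such a Gaussian, conditioned on any product of intervals, increasing functions are nonnegatively correlated.

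**(F3)** (Šidák, 1967). A centered Gaussian vector $g$ satisfies $|g_i|<T\sqrt{\operatorname{Var}g_i}$ for all $i$ with probability at least $(1-e^{-T^2/2})^n$.

**(F4)** (Brascamp–Lieb inequality; Chen et al., 2015, Theorem 1). If $g$ is Gaussian with any mean and covariance $\Sigma$, and $\Theta$ is diagonal with $0\preceq\Theta\preceq\Sigma^{-1}$, then
$$\Pr(g\in O_y)\le\prod_i\Pr(y_ig_i>0)^{\Theta_{ii}\Sigma_{ii}}.$$

**(F5)** (cf. Kiefer & Wolfowitz, 1960). Given $P\succ0$ and targets $\tau_i>0$, there is a diagonal $\Delta\ge0$ such that $[(P+\Delta)^{-1}]_{ii}\le\tau_i$, with equality whenever $\Delta_{ii}>0$. These are the KKT conditions for maximizing the concave function $\log\det(P+\Delta)-\sum_i\tau_i\Delta_{ii}$.

**(F6)** (Dyer et al., 1991). For a given $y$, the value $\Phi(y)$ can be estimated within an additive error $\eta$ in randomized time polynomial in the input size and $1/\eta$.

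Inputs are rational, and randomized algorithms succeed with probability at least $2/3$. Our convex programs can be solved to polynomially many bits, and we ignore the resulting exponentially small errors.

## 3 Exact Maximum Volume Clustering

In this section, we formulate the problem, characterize and optimize the volume for graph matrices, and then treat general matrices.

### 3.1 Basic Formulation

**Definition 2.** For $0\le\beta\le1/2$, a labeling is *$\beta$-balanced* if both clusters contain at least $\beta n$ samples. *Exact MVC* is the problem of minimizing $\Phi$ over these labelings, which we assume to exist. Its optimal value is $\Phi_\beta$.

Let $Q$ be a graph matrix, with edge weights $w_{il}=-Q_{il}$ for $i\ne l$. Given $y$, put $A_{il}=w_{il}$ if $y_i\ne y_l$ and $A_{il}=0$ otherwise. Changing the sign of $h$ on one cluster turns $Q$ into $Q+2A$, so

$$\mathcal P(y)=\mathbb E_\gamma\big[e^{-h^\top Ah};\,h>0\big].\tag{1}$$

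Hence the constant labelings have the largest volume, and the log-volume lost by a partition is

$$\sigma(y)=\log\frac{\mathcal P(\mathbf 1)}{\mathcal P(y)}=\Phi(y)-\Phi(\mathbf 1)\ge0.$$

Let $\sigma_\beta$ be its minimum over $\beta$-balanced labelings. An approximation ratio for $\sigma$ implies the same ratio for $\Phi$.

### 3.2 Volume versus Margin

The matrix $B=Q+A$ is a graph matrix with one diagonal block per cluster. Define

$$r_i=[B^{-1}]_{ii},\qquad \mathcal I(y)=\frac12\log\frac{\det B}{\det Q},\qquad \Gamma(y)=\min\{h^\top Qh\mid y_ih_i\ge\sqrt{r_i}\ \ \forall i\}.$$

Under $\gamma$, the number $\mathcal I(y)\ge0$ is the mutual information between the responses of the two clusters. When $Q\mathbf 1\ge0$, $r_i$ is the effective resistance from sample $i$ to the opposite cluster, with that cluster grounded and the row sums of $Q$ acting as conductances to the ground.

**Theorem 1.** *For every graph matrix and every labeling,*

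$$\mathcal I(y)+\frac{\log2}{2}\,\Gamma(y)\;\le\;\Phi(y)\;\le\;\mathcal I(y)+\Gamma(y)\log\Big(e+\frac{en}{\Gamma(y)}\Big).$$

For comparison, the inverse squared margin of $y$ with kernel $Q^{-1}$ is $\min\{h^\top Qh\mid y_ih_i\ge1\ \forall i\}$. The margin demands the same confidence of every sample. The volume demands little of samples close to the opposite cluster and much of remote or weakly attached ones.

### 3.3 Random Walk Representation

Theorem 1 does not yet give an algorithm, since $r$ depends on $y$ in a complicated way. We now remove this dependence.

For a graph matrix $Q$, let

$$v(Q)=\arg\min\big\{v^\top Qv\mid v_i\ge\sqrt{[Q^{-1}]_{ii}}\ \ \forall i\big\}.\tag{2}$$

The KKT conditions say that $Qv\ge0$, and that $[Qv]_i=0$ unless the $i$-th constraint is tight. Replacing $Q$ by $DQD$ with $D=\operatorname{diag}(v(Q))$ changes no power, so we may assume $v(Q)=\mathbf 1$. Then $Q=L+M$, where $L$ is the Laplacian of the rescaled weights $w_{il}$ and $M=\operatorname{diag}(Q\mathbf 1)\ge0$.

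Put $\Lambda_0=\Delta_0=M$. For $j\ge1$, obtain $\Delta_j$ from (F5) with $P=L+\Lambda_{j-1}$ and all targets $4^{-j}$, and put $\Lambda_j=\Lambda_{j-1}+\Delta_j$. Then, for all $j\ge0$,

$$[(L+\Lambda_j)^{-1}]_{ii}\le4^{-j},\quad\text{with equality if }[\Delta_j]_{ii}>0.\tag{3}$$

**Definition 3.** The *level-$j$ walk* moves from $i$ to $l$ with probability $w_{il}/[L+\Lambda_j]_{ii}$ and stops with the remaining probability. The *random walk cut* of $y$ is

$$\Psi(y)=\sum_{j\ge0}4^{-j}\sum_{i=1}^n[\Lambda_j]_{ii}\,\Pr(\text{the level-}j\text{ walk from }i\text{ visits both clusters}).$$

Neither the walks nor their weights depend on $y$. Thus $\Psi$ is the cut function of a single weighted hypergraph, whose hyperedges are the sets visited by the walks.

**Theorem 2 (Random Walk Cut Theorem).** *For every graph matrix and every labeling,*

$$\frac{1}{160}\,\Psi(y)\;\le\;\sigma(y)\;\le\;80\log(2n)\,\Psi(y).$$

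No assumption is made on the degrees, the weights or the condition number.

### 3.4 Algorithms for Graph Matrices

Algorithm 1 samples the hypergraph and partitions it. It calls the algorithm of Louis and Makarychev (2014), which finds in randomized polynomial time a set $S$ of at most half the vertices that minimizes (weight of cut hyperedges)$/|S|$ within a factor $O(\sqrt{\log n})$.

> **Algorithm 1** Balanced exact MVC
>
> **Input:** graph matrix $Q$, balance parameter $\beta>0$
>
> 1. Rescale $Q$ so that $v(Q)=\mathbf 1$. Take the least $J\ge1$ with $4^J\ge4n^2\operatorname{tr}L$, and compute $\Lambda_0,\dots,\Lambda_J$.
> 2. Draw $Cn^4J$ independent pairs $(j,i)$, $j\le J$, with probabilities proportional to $4^{-j}[\Lambda_j]_{ii}$. For each pair, make the set visited by a level-$j$ walk from $i$ a hyperedge. Divide the weight $\sum_{j\le J}4^{-j}\operatorname{tr}\Lambda_j$ equally among these hyperedges.
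> 3. Add every pair $\{i,l\}$ as a hyperedge of weight $\min(w_{il},n^{-2})$.
> 4. Let $U=\{1,\dots,n\}$. While $n-|U|<\beta n/2$, apply the Louis–Makarychev algorithm to the hyperedges intersected with $U$, and remove the resulting set from $U$.
>
> **Output:** the partition into $U$ and its complement

**Theorem 3.** *Algorithm 1 runs in randomized polynomial time and returns a $\beta/2$-balanced labeling $\hat y$ with*
$$\sigma(\hat y)\le C\beta^{-1}(\log n)^{3/2}\,\sigma_\beta.$$

**Remark 1.** Balanced exact MVC contains ordinary balanced graph partitioning. Let $W$ be an adjacency matrix and $Q=I-\epsilon W$ with $\epsilon=n^{-5}$. For standard Gaussian $g$, the power $\mathcal P(y)$ is proportional to $\mathbb E\exp(\frac\epsilon2\sum_{i,l}W_{il}y_iy_l|g_i||g_l|)$. The logarithm of this expectation is $\frac\epsilon\pi y^\top Wy+O(\epsilon^2n^4)$, so $\sigma(y)=\frac{4\epsilon}{\pi}(\operatorname{cut}_W(y)+o(1))$. In particular, the case $\beta=1/2$ is NP-hard.

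Without balance constraints, the volume itself can be maximized to any accuracy.

**Theorem 4.** *Given a graph matrix, any set of prescribed labels and $\varepsilon>0$, one can find a labeling that respects the prescribed labels and has at least $e^{-\varepsilon}$ times the largest volume among such labelings. The randomized running time is polynomial in the input size and $1/\varepsilon$. The same holds for the maximum over all partitions into two nonempty clusters.*

**Remark 2.** Theorem 4 implements the transductive LVP of El-Yaniv et al. (2008), and it makes the standard counting bound (Blum & Langford, 2003) attainable. Take $\varepsilon=1$ and reveal $n'$ uniformly random labels of the ground truth $y^*$. A successful run outputs one of the at most $e^{\Phi(y^*)+1}$ labelings with $\Phi\le\Phi(y^*)+1$. By a union bound, with probability $1-\delta$ its error rate is at most $(\Phi(y^*)+1+\log(1/\delta))/n'$. Theorem 1 makes this bound explicit.

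### 3.5 General Matrices

Now let $Q$ be any positive definite matrix. For $k>0$, write $\rho=e+n/k$ and $T=10\rho^{1/3}/\beta$. Let
$$\mathcal D(\Sigma)=\tfrac12\big(\operatorname{tr}(Q\Sigma)-n-\log\det(Q\Sigma)\big)=\mathrm{KL}(\mathcal N(0,\Sigma)\,\|\,\gamma).$$
We solve the convex program

$$\begin{aligned}\min_{X\succeq0,\ \Sigma\succ0,\ W=W^\top\ge0}\ \ &\frac{T^2}{2}\operatorname{tr}(QX)+\mathcal D(\Sigma)\\ \text{s.t.}\ \ &X_{ii}\ge\Sigma_{ii}\ \ \forall i,\qquad X+W\preceq(1-\beta)n\operatorname{Diag}(X),\end{aligned}\tag{4}$$

where $\operatorname{Diag}(X)$ is the diagonal part of $X$. We then draw $C/\beta$ vectors from $\mathcal N(0,T^2X+\Sigma)$. Among their sign vectors that are $\beta/16$-balanced, we return the one of largest estimated volume.

**Theorem 5 (Cube Root Theorem).** *If $\beta>0$ and $\Phi_\beta\le k\log\rho$, this randomized polynomial-time algorithm returns a $\beta/16$-balanced labeling with*
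$$\Phi(\hat y)\le C\beta^{-3}\,k\rho^{2/3}.$$
*For $\beta=0$, dropping the last constraint of (4) and using $T=\rho^{1/3}$ and one draw gives $\Phi(\hat y)\le Ck\rho^{2/3}$.*

For $k\le n$ the guarantee is of order $n^{2/3}k^{1/3}$. It is optimal up to a constant factor, from constant values of $n/k$ to polynomially large ones.

**Theorem 6.** *There are absolute constants $C,c>0$ with the following property. Let $R(k)\ge C$ be any polynomially bounded integer function computable in time polynomial in $k$. Given $k$ and a positive definite $Q$ of order $n=2kR(k)$, it is NP-hard to distinguish*
$$\Phi_{1/2}\le Ck\log\rho\qquad\text{from}\qquad\Phi_0\ge c\,k\rho^{2/3}.$$

The constant $C$ is absorbed by applying Theorem 5 with a constant multiple of $k$. The second case concerns all labelings, so relaxing the balance constraint does not help.

**Corollary 7.** *Exact MVC has a randomized $O(n^{2/3})$-approximation for $\Phi$, which is bicriteria for fixed $\beta>0$. For every $\varepsilon>0$, an $n^{2/3-\varepsilon}$-approximation is NP-hard.*

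*Proof.* Define $k$ by $\Phi_\beta=k\log\rho$. It can be guessed within a factor 2, and the outputs compared by (F6). Since $\Phi_\beta\ge\log2$, we have $\rho\le Cn\log\rho$, so the ratio $\rho^{2/3}/\log\rho$ is $O(n^{2/3})$. For hardness, take $R(k)$ to be a large fixed power of $k$. □

## 4 Related Works

The ellipsoidal LVP and its surrogate $h^\top Qh/\|h\|_2^2$ are due to El-Yaniv et al. (2008). Niu et al. (2011; 2013) applied the surrogate to clustering, and Niu et al. (2014) extended it to several classes. Their stability and error bounds concern solutions of the surrogate problems. Theorem 6 shows that, unless P = NP, no efficiently optimizable surrogate can track the volume for all $Q$.

For a graph matrix, $\gamma$ is a Gaussian free field and $\mathcal P(\mathbf 1)$ is its hard-wall probability. Sharp asymptotics are known for particular geometries, including lattices (Bolthausen et al., 1995), binary trees (Fels et al., 2024) and random conductances (Chiarini & Pasqui, 2025). The shift of the field in Lemma 9 below is a standard device in that literature. Theorems 1 and 2 lose a logarithmic factor, but they cover all graphs and all sign patterns. The term $\mathcal I$ alone has a known representation by random walk loops (Le Jan, 2011). Our proof of Theorem 2 also uses the dyadic truncation argument of Maz'ya (2011). Cesa-Bianchi et al. (2013) studied a different resistance-based complexity of labelings, the expected cut of a random spanning tree.

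Theorem 4 combines known tools: (F2), (F6) and submodular minimization with inexact values (Lovász, 1983; El Halabi & Jegelka, 2020). Submodularity alone cannot give Theorem 3, because balanced cuts of general symmetric submodular functions cannot be approximated within $o(\sqrt{n/\log n})$ by polynomially many value queries (Svitkina & Fleischer, 2011). Step 4 of Algorithm 1 follows Leighton and Rao (1999).

The work closest to Section 3.5 is that of Karnin et al. (2012) on MMC. They find a hyperplane with a large margin on most samples, and they rule out an approximation scheme by a reduction from bounded-occurrence 3SAT. We start from the same problem and use a sign-fixing variable as they do. Gaussian rounding under lower bounds on $X_{ii}$ appears in Luo et al. (2007). Neither work gives approximation guarantees for the volume.

## 5 An Example

For $Q=L+\epsilon I$ with $L$ an unnormalized Laplacian, clipping $h$ to $[-1,1]$ shows that the inverse squared margin of $y$ is $4\operatorname{cut}(y)+\epsilon n$. Thus MMC selects a minimum balanced cut.

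**Proposition 8.** *There are weighted trees on which the $1/4$-balanced partition of maximum margin has $\Phi=\Omega(n)$, while $\Phi_{1/4}=O(\log^2n)$.*

*Proof.* Take a star with $m\ge2$ leaves and edge weights $1/m$. Join its center, by a bridge of weight $1/10$, to one end of a path with $2m$ vertices and unit weights. Let $\epsilon=m^{-2}$.

The unique minimum $1/4$-balanced cut is the bridge. For this cut, every leaf has $r_i\ge1/Q_{ii}\ge m/2$. Let $h$ be feasible for $\Gamma$. If $|h|\ge\sqrt{m/8}$ at the center, the bridge contributes at least $m/80$ to $h^\top Qh$. Otherwise each leaf edge contributes at least $1/8$. So $\Gamma\ge m/80$.

Now cut the middle edge of the path. Then $r_i\le t$ at distance $t$ along the path from the opposite cluster, and $r_i\le2m+10\le9m$ on the star. Taking $|h_i|=3\sqrt t$ on the path and $3\sqrt m$ on the star gives $\Gamma=O(\log m)$. Also $A\preceq uu^\top$ for a unit vector $u$, so $2\mathcal I\le\log(1+m^2)$. Theorem 1 gives both claims. □

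## 6 Conclusions

On graphs, the large volume principle is a random walk cut criterion up to a logarithmic factor. It can be optimized with guarantees in polynomial time, and it can differ exponentially from the large margin principle. For general ellipsoids, its approximability is settled up to constant factors.

Our balanced algorithms relax the balance by a constant factor, and we have not tried to make their running times practical. It remains open whether the ratio $\log^{3/2}n$ can be lowered to the $\sqrt{\log n}$ known for ordinary graph cuts.

## 7 Appendix

We omit the argument $y$ when it is fixed.

### 7.1 Proof of Theorem 1

Let $\mathbb E_b$ denote expectation under $\mathcal N(b,Q^{-1})$.

**Lemma 9.** *If $v_i\ge\sqrt{r_i}$ for all $i$, then for all $T>0$ and $b\in\mathbb R^n$,*
$$-\log\mathbb E_b\big[e^{-h^\top Ah};h>0\big]\le\mathcal I+\tfrac12(Tv-b)^\top Q(Tv-b)+T^2v^\top Av-n\log(1-e^{-T^2/2}).$$

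*Proof.* Substitute $h=Tv+g$ and restrict $g$ to the box $K=\{|g_i|<T\sqrt{r_i}\ \forall i\}$, on which $h>0$. Since $Q+2A=B+A$, the exponent of the integrand is
$$-\tfrac12(Tv-b)^\top Q(Tv-b)-T^2v^\top Av-\tfrac12g^\top Bg-\tfrac12g^\top Ag+(\text{a linear form in }g).$$
The normalizing factor contains $\sqrt{\det Q}=e^{-\mathcal I}\sqrt{\det B}$. The law $\mathcal N(0,B^{-1})$ conditioned on $K$ is invariant under changing the sign of either cluster, so the last two terms have mean zero under it. Apply Jensen's inequality, and bound the probability of $K$ by (F3). □

*Upper bound.* Let $h$ attain $\Gamma$ and put $v_i=y_ih_i$, so that $v^\top(Q+2A)v=\Gamma$. Use (1) and Lemma 9 with $b=0$ and $e^{-T^2/2}=\Gamma/(n+\Gamma)$. This gives
$$\Phi\le\mathcal I+\Gamma\log(1+n/\Gamma)+n\log(1+\Gamma/n),$$
and the last term is at most $\Gamma$.

*Lower bound.* On the positive orthant, $h^\top(Q+2A)h\ge h^\top Bh$. Hence $\mathcal P(y)\le e^{-\mathcal I}\Pr(g>0)$ for $g\sim\mathcal N(0,B^{-1})$. Let $v=v(B)$, and let $\Theta$ be diagonal with $\Theta_{ii}=[Bv]_i/v_i\ge0$. Then
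$$x^\top(B-\Theta)x=\sum_{i<l}(-B_{il})v_iv_l\,(x_i/v_i-x_l/v_l)^2\ge0.$$
The KKT conditions of (2) give $\sum_i\Theta_{ii}r_i=v^\top Bv$, so (F4) yields $\Pr(g>0)\le2^{-v^\top Bv}$. Finally, $\Gamma\le v^\top(2B-Q)v\le2v^\top Bv$. □

### 7.2 Proof of Theorem 2

Let $N=L+A$, so that $B=N+M$, $N\mathbf 1=A\mathbf 1$, and

$$f^\top Nf=\sum_{i<l,\ y_i=y_l}w_{il}(f_i-f_l)^2+\sum_{i<l,\ y_i\ne y_l}w_{il}(f_i^2+f_l^2).\tag{5}$$

For diagonal $\Lambda\ge M$, write $G=(L+\Lambda)^{-1}$ and $H=(N+\Lambda)^{-1}$, and define
$$\operatorname{cap}(\Lambda)=\min_f\ f^\top Nf+(\mathbf 1-f)^\top\Lambda(\mathbf 1-f).$$
The minimizer is $f=H\Lambda\mathbf 1$, and the minimum equals $\mathbf 1^\top\Lambda(\mathbf 1-f)$.

Let $f^j$ be the minimizer for $\Lambda_j$. The system $(N+\Lambda_j)f^j=\Lambda_j\mathbf 1$ is the first-step equation for the probability that the level-$j$ walk stops without leaving its cluster. Therefore $0\le f^j\le\mathbf 1$ and

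$$\Psi=\sum_{j\ge0}4^{-j}\operatorname{cap}(\Lambda_j).\tag{6}$$

The objective at level 0 will be denoted by
$$\mathcal E(f)=f^\top Nf+(\mathbf 1-f)^\top M(\mathbf 1-f)=(\mathbf 1-f)^\top Q(\mathbf 1-f)+f^\top Af.$$

**Step 1: the mutual information.** Put $d_i(\Lambda)=G_{ii}-H_{ii}$. We claim that

$$\sum_{j\ge1}\sum_i[\Delta_j]_{ii}\,d_i(\Lambda_j)\le2\mathcal I\le4\Psi.\tag{7}$$

Let $\iota(\Lambda)=\log\det(N+\Lambda)-\log\det(L+\Lambda)$, so that $\iota(M)=2\mathcal I$ and $\partial\iota/\partial\Lambda_{ii}=-d_i$. By Fischer's inequality and (3),
$$0\le\iota(\Lambda_j)\le\operatorname{tr}\big(A(L+\Lambda_j)^{-1}\big)\le4^{-j}\mathbf 1^\top A\mathbf 1\to0.$$
Hence
$$2\mathcal I=\sum_{j\ge1}\int_0^1\sum_i[\Delta_j]_{ii}\,d_i(\Lambda_{j-1}+t\Delta_j)\,dt.$$
Since $G-H=GAH$, (F1) shows that $d_i$ is nonnegative and nonincreasing in $\Lambda$. This proves the first inequality in (7).

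For the second, expand $G-H=HAH+HAGAH$. The diagonal of $HAH$ vanishes, because $H$ is block diagonal and the diagonal blocks of $A$ are zero. So $d_i=z^\top Gz$, where $z\ge0$ is the $i$-th column of $AH$. Moreover $\mathbf 1^\top z=[HN\mathbf 1]_i=1-f_i$. Between $\Lambda_{j-1}$ and $\Lambda_j$, all entries of $G$ are at most $4^{1-j}$. On that segment, therefore,
$$d_i\le4^{1-j}(1-f_i)^2=4^{1-j}\,\partial\operatorname{cap}/\partial\Lambda_{ii}.$$
The $j$-th integral is thus at most $4^{1-j}\operatorname{cap}(\Lambda_j)$, and (6) gives (7).

**Step 2: the upper bound on $\sigma$.** For $\Lambda=\Lambda_j$, we have $B^{-1}-H=H(\Lambda_j-M)B^{-1}$. By (F1), the $i$-th diagonal entry of the right side is at most $r_if^j_i$. Since $H_{ii}\le G_{ii}\le4^{-j}$, we obtain $f_i^j\ge1-4^{-j}/r_i$. Define
$$v_i=\min\{1,\ 6\sup_{j\ge0}2^{-j}f_i^j\}.$$
As $0<r_i\le1$, some $j$ satisfies $4^{1-j}<r_i\le4^{2-j}$. For this $j$ we have $f_i^j>3/4$, and so $v_i\ge\sqrt{r_i}$. Termwise comparison in (5) gives $v^\top Nv\le36\sum_j4^{-j}(f^j)^\top Nf^j$. Also $f^0\le v\le\mathbf 1$. Hence $\mathcal E(v)\le36\Psi$.

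Let $T^2=2\log(2n)$ and $b=T\mathbf 1$. The density of $\mathcal N(b,Q^{-1})$ relative to $\gamma$ is increasing, because $Qb\ge0$. The function $e^{-h^\top Ah}$ is decreasing on the positive orthant. By (1) and (F2),

$$e^{-\sigma}=\mathbb E_\gamma[e^{-h^\top Ah}\mid h>0]\ge\mathbb E_b[e^{-h^\top Ah}\mid h>0].\tag{8}$$

The right side is at least $\mathbb E_b[e^{-h^\top Ah};h>0]$. So Lemma 9 and (7) give
$$\sigma\le\mathcal I+T^2\mathcal E(v)+\log2\le(2+72\log(2n))\Psi+\log2.$$
This is at most $80\log(2n)\Psi$ when $\Psi\ge1/4$.

Suppose instead that $\Psi<1/4$. By Cauchy–Schwarz, $(1-f_i^0)^2\le[Q^{-1}]_{ii}\,\mathcal E(f^0)\le\Psi$, so $f^0\ge\frac12\mathbf 1$. Since $(f^0)^\top Af^0\le\mathcal E(f^0)$, we get

$$\mathbf 1^\top A\mathbf 1\le4\Psi\qquad\text{whenever }\Psi<1/4.\tag{9}$$

Under $\mathcal N(b,Q^{-1})$, the event $h>0$ has probability at least $1/2$ by (F3), and $\mathbb E_b|h_ih_l|\le T^2+1$. Jensen's inequality in (8) now gives $\sigma\le2(T^2+1)\mathbf 1^\top A\mathbf 1\le80\log(2n)\Psi$.

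**Step 3: a vector of energy $O(\sigma)$.** Let $Q_t=Q+tA$ and $Z_t=\int_{h>0}e^{-h^\top Q_th/2}dh$ for $0\le t\le2$. Let $\nu_t$ be the corresponding probability law on the positive orthant, and put $a_t=\mathbb E_{\nu_t}[h^\top Ah]\ge0$. Then
$$\sigma=\log(Z_0/Z_2)=\frac12\int_0^2a_t\,dt\ge\frac12\int_0^1a_t\,dt.$$

For $t\le1$, $Q_t$ is a graph matrix. Let $v^t=v(Q_t)$, and let $m$ be the mean of $\nu_t$. We claim that $v^t\le u:=\sqrt{\pi/2}\,m$.

Apply (F2) to $\mathcal N(0,Q_t^{-1})$ conditioned on $h_i>0$. Further conditioning on the increasing event $h>0$ can only raise the mean of $h_i$, so $u_i\ge\sqrt{[Q_t^{-1}]_{ii}}$. Integration by parts expresses $[Q_tm]_i$ as the integral of the density of $\nu_t$ over the face $h_i=0$, so $Q_tu\ge0$. Now let $z=(v^t-u)_+$. Where $z_i>0$, the constraint in (2) is slack and $[Q_tv^t]_i=0$. Thus
$$z^\top Q_tz\le z^\top Q_t(v^t-u)\le0,$$
where the first inequality uses the signs of the off-diagonal entries. So $z=0$, proving the claim.

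By (F2) again, $m^\top Am\le a_t$, and hence

$$(v^t)^\top Av^t\le\tfrac\pi2a_t,\qquad\text{where }\int_0^1\tfrac\pi2a_t\,dt\le\pi\sigma.\tag{10}$$

From now on write $v=v^1=v(B)$. We draw three consequences of (10).

First, $v^t$ remains feasible in (2) for $Q_{t'}$ when $t<t'\le1$, by (F1). So the optimal value increases by at most $(t'-t)(v^t)^\top Av^t$. Taking Riemann sums gives
$$v^\top Bv-\mathbf 1^\top Q\mathbf 1\le\pi\sigma.$$

Second, any matrix $S$ with $0\preceq S\preceq Q_t^{-1}$ has $S_{il}\le v_i^tv_l^t$, so $\operatorname{tr}(AS)\le\frac\pi2a_t$. In particular,

$$2\mathcal I=\int_0^1\operatorname{tr}(AQ_t^{-1})\,dt\le\pi\sigma.\tag{11}$$

Third, $Q_t-M=(1-t)L+tN\succeq0$, so we may take $S=Q_t^{-1}MQ_t^{-1}$. We have $v_i\ge\sqrt{r_i}\ge r_i$, and $[Q^{-1}]_{ii}=1$ wherever $M_{ii}>0$. Therefore
$$\mathbf 1^\top M(\mathbf 1-v)\le\operatorname{tr}\big(M(Q^{-1}-B^{-1})\big)=\int_0^1\operatorname{tr}(AQ_t^{-1}MQ_t^{-1})\,dt\le\pi\sigma.$$

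The first and third bounds give

$$\mathcal E(v)=v^\top Bv-\mathbf 1^\top Q\mathbf 1+2\,\mathbf 1^\top M(\mathbf 1-v)\le3\pi\sigma.\tag{12}$$

**Step 4: the lower bound on $\sigma$.** Let $\chi_j(x)$ be the length of $[0,x]\cap[2^{-j-2},2^{-j-1}]$. Use the test vector $u_i^j=2^{j+2}\chi_j(v_i)$ in $\operatorname{cap}(\Lambda_j)$. The dyadic intervals do not overlap, so $\sum_j(\chi_j(x)-\chi_j(x'))^2\le(x-x')^2$. By (5),
$$\sum_j4^{-j}(u^j)^\top Nu^j\le16\,v^\top Nv.$$
Also $0\le u^j\le\mathbf 1$, and $u_i^j=1$ outside $S_j=\{i\mid v_i<2^{-j-1}\}$. The sets $S_j$ decrease with $j$, and $\Lambda_j=\Delta_0+\dots+\Delta_j$. Summing a geometric series in (6) gives
$$\Psi\le16\,v^\top Nv+\frac43\sum_{j\ge0}4^{-j}\sum_{i\in S_j}[\Delta_j]_{ii}.$$

The term $j=0$ of the sum is at most $4(\mathbf 1-v)^\top M(\mathbf 1-v)$. Suppose $j\ge1$, $i\in S_j$ and $[\Delta_j]_{ii}>0$. Then $G_{ii}=4^{-j}$ by (3), while $H_{ii}\le r_i\le v_i^2<4^{-j}/4$. So $4^{-j}\le\frac43d_i(\Lambda_j)$. By (7), (11) and (12),
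$$\Psi\le16\,\mathcal E(v)+\tfrac{16}{9}\cdot2\mathcal I\le50\pi\sigma\le160\,\sigma.\qquad\square$$

### 7.3 Proof of Theorem 3

The number $J$ is polynomial in the input size. The set visited by a walk can be sampled with at most $n$ linear solves, since each gives the law of the next event: reaching a new vertex or stopping.

By (3), $4^{-j}\operatorname{tr}\Delta_j=\operatorname{tr}(\Delta_j(L+\Lambda_j)^{-1})\le n$. So the total weight in step 2 is at most $2n(J+1)$. The test vector $\mathbf 1$ gives $\operatorname{cap}(\Lambda_j)\le\mathbf 1^\top A\mathbf 1\le\operatorname{tr}L$. Hence $\Psi\le\frac43\mathbf 1^\top A\mathbf 1$, and the levels above $J$ contribute at most $n^{-2}/12$.

Let $\hat\Psi$ be the cut function of the constructed hypergraph, and let $\Psi'$ be the part added in step 3. Then $\Psi'\le\frac12\min(1,\mathbf 1^\top A\mathbf 1)$, so $\Psi'\le2\Psi$ by (9). Thus $\mathbb E\hat\Psi\le3\Psi$. For an optimal $y^*$, we get $\hat\Psi(y^*)\le30\Psi(y^*)$ with probability at least $0.9$.

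Next we show that $\hat\Psi(y)\ge\Psi(y)/4$ for all $y$, with probability at least $0.9$. If $\Psi'(y)<n^{-2}$, no cut edge was truncated, and $\Psi'(y)=\frac12\mathbf 1^\top A\mathbf 1\ge\frac38\Psi(y)$. Otherwise $\Psi(y)\ge n^{-2}/2$, and the levels up to $J$ carry at least half of it. Each sampled hyperedge is then cut with probability at least $1/(8n^3(J+1))$. The Chernoff bound and a union bound over $2^n$ labelings prove the assertion.

Throughout step 4, both clusters of $y^*$ have at least $\beta n/2$ samples in $U$. Each removed set $S$ therefore cuts weight at most $C\sqrt{\log n}\,|S|\,\hat\Psi(y^*)/(\beta n)$ within $U$. Every hyperedge cut by the output is cut in one of these rounds, so
$$\hat\Psi(\hat y)\le C\beta^{-1}\sqrt{\log n}\;\hat\Psi(y^*).$$
At termination, $n-|U|\ge\beta n/2$ and $|U|\ge(n-\beta n/2)/2\ge\beta n/2$. Applying Theorem 2 to $\hat y$ and $y^*$ completes the proof. □

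### 7.4 Proof of Theorem 4

Apply (F2) to the density of $\gamma$ restricted to $O_y$, $O_{y'}$, $O_{y\vee y'}$ and $O_{y\wedge y'}$. This shows that $\Phi$ is submodular, and it stays so when some labels are fixed. Comparing $Q$ with $\lambda_{\max}(Q)I$ gives
$$0\le\Phi\le\Phi_{\max}:=n\log2+\tfrac n2\log\big(\lambda_{\max}(Q)/\lambda_{\min}(Q)\big),$$
which is polynomial in the input size.

The Lovász extension of $\Phi$ is a convex function on the unit cube of the free labels, with the same minimum (Lovász, 1983). At any point, it is an average of $\Phi$ along a chain of at most $n+1$ labelings. The successive differences along this chain form a subgradient.

Estimate the chain values within $\eta\le1$ by (F6), repeating the estimates so that all succeed with high probability. Each subgradient coordinate is then accurate within $2\eta$. By the standard regret bound, $s$ steps of projected subgradient descent reach a point whose value exceeds the minimum by at most $n(\Phi_{\max}+2)/\sqrt s+2n\eta$. Returning the best estimated labeling over all chains loses at most $2\eta$ more. Take $\eta=\min(1,\varepsilon/(8n))$ and $s\ge(2n(\Phi_{\max}+2)/\varepsilon)^2$.

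For partitions into nonempty clusters, prescribe $y_1=+1$ and $y_i=-1$ for each $i>1$ in turn, and keep the best estimated labeling. □

### 7.5 Proof of Theorem 5

**The value of (4).** Let $y$ be $\beta$-balanced with $\Phi=\Phi(y)\le k\log\rho$. Let $\nu$ be $\gamma$ conditioned on $O_y$, with mean $m$ and covariance $\Sigma_0$, and let $\gamma_0=\mathcal N(m,\Sigma_0)$. Since $\log(d\gamma_0/d\gamma)$ is quadratic,

$$\Phi=\mathrm{KL}(\nu\|\gamma)=\mathrm{KL}(\nu\|\gamma_0)+\tfrac12m^\top Qm+\mathcal D(\Sigma_0).\tag{13}$$

Under $\nu$, each $y_ih_i$ is positive and log-concave. The variance of such a variable is at most its squared mean (Karlin et al., 1961), so $[\Sigma_0]_{ii}\le m_i^2$.

Put $\ell=\frac12\log\rho\ge\frac12$. Apply (F5) to $\Sigma_0^{-1}$ with targets $m_i^2/\ell$, and set
$$\Sigma=(\Sigma_0^{-1}+\Delta)^{-1},\qquad X=\frac{mm^\top}{\ell},\qquad W=\frac{m_+m_-^\top+m_-m_+^\top}{\ell},$$
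where $m_\pm$ are the positive and negative parts of $m$. Then $X_{ii}\ge\Sigma_{ii}$ and $\ell(X+W)=m_+m_+^\top+m_-m_-^\top$. Each of $m_\pm$ has at most $(1-\beta)n$ nonzero entries, so Cauchy–Schwarz gives the last constraint of (4).

To bound $\mathcal D(\Sigma)$, introduce the observation $o=\Delta^{1/2}(h-m)+\xi$, with $\xi$ an independent standard Gaussian vector. If $h\sim\gamma_0$, the conditional law of $h$ given $o$ is $\mathcal N(u,\Sigma)$, where $u=m+\Sigma\Delta^{1/2}o$. If $h\sim\nu$, the conditional law is supported on $O_y$, and $\mathbb Eu=m$. With expectations taken in the latter case,

$$\begin{aligned}\mathrm{KL}(\nu\|\gamma_0)&\ge\mathbb E\big[-\log\mathcal N(u,\Sigma)(O_y)\big]\\&\ge\sum_i\Delta_{ii}\Sigma_{ii}\,\mathbb E\big[-\log F(y_iu_i/\sqrt{\Sigma_{ii}})\big]\\&\ge\operatorname{tr}(\Delta\Sigma)\,\big(-\log F(\sqrt\ell)\big).\end{aligned}$$

The first line is the chain rule for relative entropy, and the second is (F4). The third uses the convexity of $-\log F$ and the equality $\Sigma_{ii}=m_i^2/\ell$ wherever $\Delta_{ii}>0$.

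We have $-\log F(\sqrt\ell)\ge F(-\sqrt\ell)\ge c\,\ell e^{-\ell}$. Since $\Sigma\preceq\Sigma_0$,
$$\mathcal D(\Sigma)-\mathcal D(\Sigma_0)\le\tfrac12\log\det(I+\Sigma_0\Delta)\le\tfrac12\operatorname{tr}(\Delta\Sigma_0)\le\tfrac\ell2\operatorname{tr}(\Delta\Sigma)\le Ce^\ell\Phi.$$
By (13), the value of (4) is at most

$$T^2\Phi/\ell+C\sqrt\rho\,\Phi\le2T^2k+Ck\rho^{2/3}.\tag{14}$$

**The volume after rounding.** Now let $(X,\Sigma,W)$ solve (4). Draw $z\sim\mathcal N(0,T^2X)$ and then $h\sim\mathcal N(z,\Sigma)$. Let $q_z$ be the conditional law of $\operatorname{sgn}(h)$. Then $\mathbb E[\Phi(\operatorname{sgn}h)\mid z]$ equals $\mathrm{KL}(q_z\|\mathcal P)$ plus the entropy of $q_z$. Data processing and subadditivity of entropy bound this by
$$\tfrac12z^\top Qz+\mathcal D(\Sigma)+\sum_i\mathrm H\big(F(z_i/\sqrt{\Sigma_{ii}})\big),$$
where $\mathrm H$ is the binary entropy. Each $z_i/\sqrt{\Sigma_{ii}}$ has density at most $1/T$, and $\mathrm H\circ F$ is integrable on $\mathbb R$. With (14),
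$$\mathbb E\,\Phi(\operatorname{sgn}h)\le2T^2k+Ck\rho^{2/3}+Cn/T\le CT^2k.$$
For $\beta=0$, Markov's inequality finishes the proof.

**The balance after rounding.** Let $\theta_{il}\in[0,\pi]$ satisfy $\cos\theta_{il}=X_{il}/\sqrt{X_{ii}X_{ll}}$. Testing the last constraint of (4) on the vector $(X_{ii}^{-1/2})_i$ shows that $\cos\theta_{il}$ averages to at most $1-\beta$ over all $n^2$ pairs. The signs of $z_i$ and $z_l$ differ with probability $\theta_{il}/\pi\ge(1-\cos\theta_{il})/\pi$. Those of $z_i$ and $h_i$ differ with probability at most $1/(\pi T)$. So $\operatorname{sgn}(h)$ separates an expected fraction at least $(\beta-2/T)/\pi\ge\beta/4$ of the pairs.

If $b\le1/2$ is the fraction of samples in the smaller cluster, the separated fraction is at most $2b$. Hence $\mathbb Eb\ge\beta/8$ and $\Pr(b\ge\beta/16)\ge\beta/8$. By Markov's inequality, one draw is $\beta/16$-balanced and has $\Phi\le CT^2k/\beta$ with probability at least $\beta/16$. Thus $C/\beta$ draws suffice. Selecting among them by (F6) adds $O(1)$, which is absorbed because $k\rho^{2/3}\ge\log2$. □

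### 7.6 Proof of Theorem 6

Consider 3CNF formulas in which every clause has three distinct variables and every variable occurs five times. For some absolute $\delta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment fails at least a fraction $\delta$ of the clauses (Feige, 1998). Let there be $d$ variables, and let $k=8d/3$ be the number of variables plus clauses.

**Construction.** For $x=(x_0,\dots,x_d)\in\mathbb R^{d+1}$, put $z=x_0/\lceil\sqrt k\rceil$. Define $k$ pairs $(p_j,q_j)$ of linear forms in $x$:

- for variable $i$, the pair $(2x_i-z,\ 2x_i+z)$;
- for a clause with literals $a_1,a_2,a_3\in\{\pm x_i\}$, the pair $(z,\ 2(a_1+a_2+a_3)+3z)$.

Each coefficient vector has squared norm at most 21, and $\sum_j(p_j(x)^2+q_j(x)^2)\le C\|x\|^2$. With $R=R(k)$, let $U$ be the matrix whose $n=2kR$ rows are
$$\pm\big((1-t/R)\,p_j+(t/R)\,q_j\big),\qquad1\le j\le k,\quad1\le t\le R.$$
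Set $Q=(I+UU^\top)^{-1}$. Then $\gamma$ is the law of $Ux+\xi$, for independent standard Gaussian vectors $x$ and $\xi$.

**Satisfiable formulas.** Let $x^*$ encode a satisfying assignment by $x_i^*=\pm1$ and $z=1$, so that $\|x^*\|^2\le5k$. In every pair, the two forms have the same sign at $x^*$ and absolute value at least 1. Hence $m=Ux^*$ has $|m_i|\ge1$, and $y=\operatorname{sgn}(m)$ is exactly balanced. Moreover $m^\top Qm\le\|x^*\|^2\le5k$.

The box $K=\{|g_i|<5T\ \forall i\}$ satisfies $5Tm+K\subseteq O_y$, and all variances under $\gamma$ are at most 22. Symmetry of $K$, Jensen's inequality and (F3) give
$$\mathcal P(y)\ge e^{-25T^2m^\top Qm/2}\,\gamma(K)\ge e^{-125T^2k/2}(1-e^{-T^2/2})^n.$$
With $T^2=2\log\rho$, we obtain $\Phi(y)\le127k\log\rho$.

**Formulas far from satisfiable.** Call pair $j$ *violated* at $x$ if $p_j(x)q_j(x)\le0$. We claim that every $x$ violates at least $\delta k/8$ pairs.

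If $z=0$, all clause pairs are violated. Otherwise we may assume $z>0$, and we consider the assignment given by the signs of the $x_i$. A variable whose pair is not violated has $|x_i|>z/2$. If a failed clause has three such variables, its second form is negative, so its pair is violated. There are at least $5\delta k/8$ failed clauses, and each violated pair accounts for at most five of them. This proves the claim.

Now let $T=R^{1/3}$ and suppose $\|x\|^2\le T^2k$. By Markov's inequality, at least $\delta k/16$ violated pairs satisfy $|p_j(x)-q_j(x)|\le C_1T$, for an absolute constant $C_1\ge1$. For each of them, the function
$$t\mapsto(1-t/R)p_j(x)+(t/R)q_j(x)$$
has a zero in $[0,R]$ and slope at most $C_1T/R$ in absolute value. It therefore lies in $[-1,1]$ for at least $\lfloor R/(C_1T)\rfloor$ integers $t\in[1,R]$. Once $R$ exceeds an absolute constant, at least $c_1kR^{2/3}$ coordinates of $Ux$ lie in $[-1,1]$, for an absolute $c_1>0$.

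Given $x$, these coordinates of $Ux+\xi$ are independent, and each takes a prescribed sign with probability at most $F(1)<1$. Also $\Pr(\|x\|^2>T^2k)\le2^{(d+1)/2}e^{-T^2k/4}\le e^{-T^2k/8}$. So every labeling satisfies
$$\mathcal P(y)\le e^{-kR^{2/3}/8}+F(1)^{c_1kR^{2/3}}\le e^{-ck\rho^{2/3}}.\qquad\square$$
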